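# A Short Proof of Strong Convergence for the Regularized Operator Extrapolation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Kharkov proved that the operator extrapolation method with Halpern regularization converges strongly for variational inequalities with monotone Lipschitz continuous operators in Hilbert space. This article gives a short, self-contained proof of their theorem under the same assumptions. After a change of variables, the main inequality is obtained by evaluating one affine function at three points. At any step where the energy fails to decrease as required, this inequality places the iterate closer to the anchor than every solution and makes its residual small. For each tolerance this can happen only finitely often. The proof needs no preliminary bound on the trajectory, no division into cases and no lemmas on numerical sequences.

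**Keywords**

variational inequality, monotone operator, forward-reflected-backward method, Halpern regularization, strong convergence

## 1. Introduction

This article is devoted to simplifying the proof of the main theorem of Semenov and Kharkov [1].

Monotone variational inequalities include convex minimization, convex-concave saddle point problems and many problems of mathematical physics [2]. The extragradient method of Korpelevich [3] solves them at the cost of two operator values and two projections per step. Tseng [4] removed one of the projections, and Popov [5] one of the operator values. The forward-reflected-backward method of Malitsky and Tam [6], also called operator extrapolation, needs only one of each. In Hilbert space it converges weakly.

Strong convergence is obtained by pulling the iterates towards a fixed anchor, as in Halpern's scheme [7]. Izuchukwu, Reich, Shehu and Taiwo [8] proved this for monotone inclusions with adaptive or constant steps. In [1] the same iteration is studied for variational inequalities, with arbitrary steps from a compact subinterval of $(0,1/(2L))$, where $L$ is the Lipschitz constant. Recently Li, Sun, Wang, Zhang and Zhao [9] proved strong convergence of a different anchored reflected method by comparing it with an exact Halpern iteration. Their argument uses a constant step and the particular weights $1/(n+1)$, so it does not give the theorem of [1].

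The proofs in [1] and [8], which are the ones we know for this iteration, follow a common plan. They estimate an energy containing a cross term, check that it is nonnegative, and prove that the iterates are bounded. They then derive a second estimate and deal with the fact that the energy need not be monotone. For this last step, [1] considers two cases and uses Maingé's lemma [10], while [8] quotes a subsequence lemma of Saejung and Yotkaew [11].

Several tools used below are known. The auxiliary variable comes from the observation of Böhm, Sedlmayer, Csetnek and Boţ [12] that the method of [6] is Tseng's method with a reused operator value. Energies that are sums of squares are customary for such methods without an anchor; see the survey [13]. The view of Tseng's step as an inexact proximal step, with the accompanying comparison of squared distances, is due to Solodov and Svaiter [14]. We also recall, from work on Halpern-type methods for split feasibility problems, the device of weighing the dissipation against the anchor weight in order to avoid cases. We cannot name its first source and do not claim it.

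The main observation of this article concerns the negative term containing the squared distance from the iterate to the anchor. This term occurs in both [1] and [8], where it is dropped or exchanged for an inner product. If it is kept, it bounds the iterates at exactly the steps where a bound is needed, and it also identifies the limit. One energy inequality and one application of weak compactness then prove the theorem.

## 2. Preliminaries and problem statement

Let $H$ be a real Hilbert space. We study the problem

$$\text{find } x\in C:\quad \langle Ax,w-x\rangle\ge 0\quad \forall w\in C, \tag{1}$$

and write $S$ for its solution set. The assumptions are those of [1]:

- the set $C\subseteq H$ is nonempty, closed and convex;
- the operator $A:H\to H$ is monotone and $L$-Lipschitz on $C$, where $L>0$, that is,
$$\langle Ax-Aw,x-w\rangle\ge0,\qquad \|Ax-Aw\|\le L\|x-w\|\qquad\forall x,w\in C;$$
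- $S\neq\varnothing$.

We use two textbook facts [15]. First, every sequence in a bounded closed convex subset of $H$ has a subsequence converging weakly to a point of that subset. Second, a nonempty closed convex set $K$ contains a unique point $P_Kv$ nearest to a given $v\in H$, and

$$\langle v-P_Kv,\;P_Kv-w\rangle\ge0\quad\forall w\in K. \tag{2}$$

We also need the classical dual form of (1), whose proof is included for completeness.

**Lemma 1 (Minty; see [2]).** A point $x\in C$ belongs to $S$ if and only if $\langle Aw,x-w\rangle\le0$ for all $w\in C$.

**Proof.** If $x\in S$, then $\langle Aw,x-w\rangle\le\langle Ax,x-w\rangle\le0$ by monotonicity. Conversely, testing the condition at $w_t=x+t(w-x)$ with $0<t\le1$ gives $\langle Aw_t,w-x\rangle\ge0$. Let $t\to0$. ■

In particular, $S$ is closed and convex, so $P_S$ is well defined.

## 3. Regularized Operator Extrapolation Algorithm

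**Algorithm 1 ([1]; see also [8]).**

**Initialization.** Choose an anchor $y\in H$, points $x_0,x_1\in C$, and sequences $(\alpha_n)_{n\ge1}$, $(\lambda_n)_{n\ge0}$ with

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=+\infty, \tag{3}$$

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac1{2L}. \tag{4}$$

**Iterations.** For $n\ge1$ compute

$$x_{n+1}=P_C\big(\alpha_ny+(1-\alpha_n)x_n-\lambda_nAx_n-(1-\alpha_n)\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$

For the analysis we introduce the corrected iterate and the residual,

$$u_n=x_n-\lambda_{n-1}(Ax_n-Ax_{n-1}),\qquad r_n=\alpha_ny+(1-\alpha_n)u_n-u_{n+1}.$$

The point being projected equals $r_n+u_{n+1}-\lambda_nAx_n$. Substituting the definition of $u_{n+1}$, we can write the iteration as

$$x_{n+1}=P_C\big(x_{n+1}-\lambda_nAx_{n+1}+r_n\big). \tag{5}$$

## 4. Main inequalities

Put $z=P_Sy$ and $q=(2L\sup_n\lambda_n)^2$, so that $q<1$ by (4). Define the energy and the dissipation by

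$$E_n=\|u_n-z\|^2+\|u_n-x_n\|^2,\qquad D_n=\|u_n-x_{n+1}\|^2+\|u_n-x_n\|^2 .$$

We first record what monotonicity and the Lipschitz condition give.

**Lemma 2.** For all $n\ge1$,

$$\lambda_n\langle Aw,x_{n+1}-w\rangle\le\langle r_n,x_{n+1}-w\rangle\quad\forall w\in C, \tag{6}$$

$$2\|u_{n+1}-x_{n+1}\|^2\le qD_n. \tag{7}$$

**Proof.** By (5) and (2), $\langle r_n-\lambda_nAx_{n+1},x_{n+1}-w\rangle\ge0$, and (6) follows by monotonicity. For (7), the Lipschitz condition and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give

$$2\|u_{n+1}-x_{n+1}\|^2\le2\lambda_n^2L^2\|x_{n+1}-x_n\|^2\le4\lambda_n^2L^2D_n\le qD_n.\qquad ■$$

**Lemma 3.** For all $n\ge1$,

$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\big(\|y-z\|^2-\|y-x_{n+1}\|^2\big)-(1-q-\alpha_n)D_n. \tag{8}$$

**Proof.** The function $f(p)=\|p-z\|^2-\|p-x_{n+1}\|^2$ is affine, with gradient $2(x_{n+1}-z)$. Hence

$$\alpha_nf(y)+(1-\alpha_n)f(u_n)-f(u_{n+1})=2\langle r_n,x_{n+1}-z\rangle\ge0,$$

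where the inequality follows from (6) with $w=z\in S$. To obtain (8), substitute

$$f(u_n)=E_n-D_n,\qquad f(u_{n+1})=E_{n+1}-2\|u_{n+1}-x_{n+1}\|^2\ge E_{n+1}-qD_n,$$

the last step being (7). ■

## 5. Strong convergence

**Theorem 1 ([1, Theorem 1]).** Let $C$ be a nonempty closed convex subset of $H$, let $A$ be monotone and $L$-Lipschitz on $C$, and let $S\ne\varnothing$. Suppose that (3) and (4) hold. Then for any $y\in H$ and $x_0,x_1\in C$, the sequence $(x_n)$ of Algorithm 1 converges strongly to $z=P_Sy$.

**Proof.** Fix $\varepsilon>0$. We claim that for all sufficiently large $n$,

$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_n\varepsilon. \tag{9}$$

Suppose that (9) fails for all $n$ in an infinite set $N$. Discarding finitely many indices, we may assume that $\alpha_n\le(1-q)/2$ on $N$. Then (8) gives

$$\|y-x_{n+1}\|^2+\frac{1-q}{2\alpha_n}\,D_n\le\|y-z\|^2-\varepsilon\qquad\forall n\in N.$$

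Both terms on the left are nonnegative. Therefore $D_n\to0$ along $N$, and the points $x_{n+1}$, $n\in N$, lie in the bounded closed convex set

$$K=\{x\in C:\ \|y-x\|^2\le\|y-z\|^2-\varepsilon\}.$$

It follows that, along $N$,

$$r_n=\alpha_n(y-x_{n+1})+(1-\alpha_n)(u_n-x_{n+1})-(u_{n+1}-x_{n+1})\to0,$$

because the three terms have norms at most $\alpha_n\|y-z\|$, $\sqrt{D_n}$ and, by (7), $\sqrt{D_n}$.

A subsequence of $(x_{n+1})_{n\in N}$ converges weakly to some $\bar x\in K$. Divide (6) by $\lambda_n$ and pass to the limit along this subsequence. Since $\inf_n\lambda_n>0$, we obtain $\langle Aw,\bar x-w\rangle\le0$ for all $w\in C$. By Lemma 1, $\bar x\in S$. But every point of $K$ is strictly closer to $y$ than $z=P_Sy$ is. This contradiction proves the claim.

Let (9) hold for $n\ge m$. Writing it as $E_{n+1}-\varepsilon\le(1-\alpha_n)(E_n-\varepsilon)$ and iterating, we get

$$E_{n+1}-\varepsilon\le(E_m-\varepsilon)\prod_{k=m}^{n}(1-\alpha_k).$$

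The product tends to zero because $\sum_k\alpha_k=+\infty$. Thus $\limsup_nE_n\le\varepsilon$ for every $\varepsilon>0$, and so $\|x_n-z\|^2\le2E_n\to0$. ■

## 6. Conclusions

The theorem of [1] has been proved under its original assumptions, using only the two textbook facts of Section 2. Four parts of the proofs in [1, 8] have become unnecessary:

- the lower estimate showing that the energy is nonnegative, since $E_n$ is a sum of squares;
- the proof that the trajectory is bounded, since a late iterate that violates (9) lies in $K$;
- the second energy inequality and the estimate of the upper limit of $\langle y-z,x_n-z\rangle$, since the limit is identified directly as the nearest solution;
- the lemmas on numerical sequences, including those of [10, 11], since (9) holds at every late step and can simply be iterated.

The same proof covers the adaptive variant stated without proof at the end of [1]. Its convergence for operators that are monotone and Lipschitz on all of $H$ is contained in [8, Theorem 3.5]. In this variant, (4) is replaced by a choice of $\tau\in(0,\frac12)$ and $\lambda_0,\lambda_1>0$, together with the rule

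$$\lambda_{n+1}=\min\left\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|}\right\},\qquad n\ge1,$$

where the fraction is read as $+\infty$ if its denominator vanishes.

Indeed, we used (4) only to know that $\inf_n\lambda_n>0$ and that (7) holds with some $q<1$ for all large $n$. The adaptive sequence $(\lambda_n)_{n\ge1}$ is nonincreasing and bounded below by $\min\{\lambda_1,\tau/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. The rule also gives

$$\|u_{n+1}-x_{n+1}\|\le\tau\frac{\lambda_n}{\lambda_{n+1}}\|x_{n+1}-x_n\|.$$

Hence, for any fixed $q\in(4\tau^2,1)$, inequalities (7) and (8) hold for all large $n$, and again $x_n\to P_Sy$ strongly.
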